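# Nearly Greedy Matching Pursuit in Nearly Linear Time for Multiscale Gabor and Image Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Matching Pursuit (MP) searches the dictionary once for every atom that it selects. When the atoms range over all scales, $k$ atoms of a signal with $d$ samples cost about $kd$ operations, even with fast transforms. This paper reduces the cost to $d+k$, up to logarithmic factors, for a randomized pursuit in which each selection and each coefficient is accurate to a fraction $\varepsilon$ of the largest current correlation. For periodic separable multiscale Gabor dictionaries, in any fixed dimension and with fixed oversampling, the cost is $d+k/\varepsilon^2$ times a polylogarithmic factor. A complete decomposition thus takes nearly linear time in $d$. For the anisotropic image dictionary of the M-Term Pursuit, with $L$ shapes, all pixel translations and periodic boundaries, the cost is $Ld+L^2k/\varepsilon^4$ times a polylogarithmic factor. The results hold for every signal, with high probability, in exact real arithmetic. No incoherence is assumed. The algorithm selects atoms one at a time and updates the correlations in batches, using a sparse transform whose cost is nearly proportional to the energy of the batch.**

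***Index Terms*—Sparse approximation, Matching pursuit, M-Term Pursuit, Dictionary partition, Gabor dictionary, Sparse Fourier transform.**

## I. Introduction

This paper studies the cost of computing sparse expansions in redundant multiscale dictionaries. Finding the best $k$-term expansion is NP-hard for general dictionaries [3], and the usual substitute is Matching Pursuit (MP) [2]. At each step, MP finds the atom that is most correlated with the residual and subtracts its contribution. It was introduced with a dictionary of Gabor atoms of all scales, and was later applied to video coding [4] and image coding [5].

The main obstacle to its use is the search. One *pass*, that is, the computation of all correlations, is about as cheap as a fast transform. However, MP needs a pass for every atom. The M-Term Pursuit (MTP) of Rahmoune, Vandergheynst and Frossard [1] partitions the dictionary and selects up to $M$ atoms per pass. It gains a factor $M$ whenever $M$ atoms exceed a threshold and are mutually incoherent. This cannot be guaranteed for every signal, and partitions by scale are left open in [1]. The underlying question is whether a whole pursuit can be computed for about the price of one transform, without giving up the quality of the greedy choice.

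We answer this question positively for multiscale Gabor dictionaries (Theorem 2) and for the image dictionary of [1] with polylogarithmically many shapes (Theorem 3). We allow randomization and a relative error $\varepsilon$ in each step. For fixed $\varepsilon$, the amortized cost per atom is then polylogarithmic in the signal size. The idea is to batch the *updates* rather than the selections. Consecutive greedy atoms always satisfy $\|\sum c_tg_t\|^2\le 22\sum|c_t|^2$, however coherent they are. A batch of $M$ steps of comparable size therefore changes only about $M$ correlations significantly in each sub-dictionary. We show how to find these correlations in time nearly linear in $M$, without synthesizing the batch as a signal.

Several works have reduced the cost of MP in these dictionaries. The Matching Pursuit Toolkit [6] recomputes only the correlations of atoms that overlap the selected one. Its cost per step grows with the longest window, and is of order $d$ when all scales are present. Průša, Holighaus and Balazs [7] update the correlations through a truncated Gram matrix, with resets to control the accumulated error. The difficulty for truncation is that a short atom has correlations of order $R^{-1/2}$ with about $R$ atoms that are $R$ times longer. Tree-based search [8] and random sub-dictionaries [9] restrict the search, and in general lose the guarantee of a nearly best atom. For general matrices, the greedy rules in [10] and [11] cost, respectively, the product of the row and column sparsities and nearly linear time in the number of atoms per step. To our knowledge, no previous implementation has a nearly greedy guarantee and a polylogarithmic cost per atom over the full range of scales.

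We use several known ideas. The batch inequality builds on an inequality of Jones [12]. Steps with inexact selections and coefficients were studied by Gribonval and Nielsen [13]. The binary arrangement of batches is that of Bentley and Saxe [14], and lazy updates have been combined with sketches in interior point methods [15]. Hashing, phase decoding and median estimation come from sparse Fourier algorithms [16], [17], including those based on random primes [18] and rank-one lattices [19]. The main new ingredient is the fast computation of these hashes from a list of atoms of different scales. It preserves the cancellation between scales on which the batch inequality depends.

Section II establishes two properties of greedy expansions. Section III presents the algorithm, and Section IV compares it with MP. Sections V and VI treat the Gabor and image dictionaries.

## II. Preliminaries

### A. Sparse Signal Approximation

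Let $\mathcal D$ be a finite family of unit vectors in $\mathbb C^d$. Inner products are linear in the first argument. A pursuit of a signal $f\neq0$ produces the residuals
$$f_0=f,\qquad f_{t+1}=f_t-c_tg_t,\qquad g_t\in\mathcal D .$$
We write $\tau_t=\max_{g\in\mathcal D}|\langle f_t,g\rangle|$.

*Definition 1 (Nearly greedy step):* Let $0<\varepsilon\le1/4$. Step $t$ is *$\varepsilon$-greedy* if
$$|\langle f_t,g_t\rangle|\ge(1-\varepsilon)\tau_t,\qquad |c_t-\langle f_t,g_t\rangle|\le\varepsilon\tau_t .$$

MP is the case $\varepsilon=0$. We count operations in exact real arithmetic, with elementary functions, integer parts and uniform random numbers at unit cost. An integer $P$ denotes the working precision, and $\tilde O(X)$ means $X\cdot P^{O(1)}$. The letter $C$ denotes sufficiently large constants. Finally,
$$G(t)=\exp(-\pi t^2),\qquad \mathrm e(t)=\exp(2\pi\sqrt{-1}\,t).$$

### B. Properties of Greedy Expansions

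*Property 1 (The energy of a step):* An $\varepsilon$-greedy step satisfies $\tau_t/2\le|c_t|\le5\tau_t/4$ and
$$(1-2\varepsilon)\tau_t^2\le\|f_t\|^2-\|f_{t+1}\|^2\le\tau_t^2. \tag{1}$$

*Proof:* The bounds on $c_t$ follow from the triangle inequality. With $b=\langle f_t,g_t\rangle$, the decrease in energy equals $|b|^2-|b-c_t|^2$. ■

The analysis of MTP bounds the norm of a batch through its cumulative coherence. The next property replaces that bound by an absolute constant.

*Property 2 (The energy of a batch):* If the steps $a\le t<b$ are $\varepsilon$-greedy, then
$$\Big\|\sum_{t=a}^{b-1}c_tg_t\Big\|^2\le22\sum_{t=a}^{b-1}|c_t|^2, \tag{2}$$
$$\sum_{t=a}^{b-1}|c_t|^2\le40\,(b-a)\,\tau_a^2. \tag{3}$$

*Proof:* For $p\le q$, put $h=f_p-f_q$ and $E=\|f_p\|^2-\|f_q\|^2$. Then
$$\|h\|^2=2\operatorname{Re}\langle h,f_p\rangle-E=E-2\operatorname{Re}\langle h,f_q\rangle .$$
We expand $h$ in its atoms and use Property 1. With sums over $p\le t<q$, this gives
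$$\|h\|^2\le\sum\big(\tfrac52\tau_p\tau_t-\tfrac12\tau_t^2\big),\qquad \|h\|^2\le\sum\big(\tau_t^2+\tfrac52\tau_q\tau_t\big). \tag{4}$$

Let $s$ minimize $\tau_s$ over $a\le s<b$. The second bound in (4) gives $\|f_a-f_s\|^2\le\frac72\sum_{a\le t<s}\tau_t^2$. The first gives $\|f_s-f_b\|^2\le2\sum_{s\le t<b}\tau_t^2$. The triangle and Cauchy–Schwarz inequalities then give $\|f_a-f_b\|^2\le\frac{11}2\sum_{a\le t<b}\tau_t^2$. Since $\tau_t\le2|c_t|$, this proves (2).

Now take $p=a$ and $q=b$ in the first bound. Its left side is nonnegative, so $\sum\tau_t^2\le5\tau_a\sum\tau_t$. By Cauchy–Schwarz, $\sum\tau_t^2\le25(b-a)\tau_a^2$, and (3) follows from $|c_t|\le5\tau_t/4$. ■

## III. The Batched Pursuit Algorithm

### A. Dictionary Partitioning

Let $\mathcal D$ be partitioned into sub-dictionaries $\mathcal D_1,\dots,\mathcal D_L$. Each has $O(d)$ atoms $g_{i,x}$, indexed by $x\in\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_r}$. The integer $r$ is fixed, and the periods $n_j\le d$ may depend on $i$. We assume $P\ge C\log(2dL)$.

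Extend the index periodically to $\mathbb Z^r$. For a signal $h$, define
$$W(x)=\prod_{j=1}^rG(x_j/n_j),\qquad y_i(x)=W(x)\langle h,g_{i,x}\rangle,\qquad Y_i(\omega)=\sum_{x\in\mathbb Z^r}y_i(x)\,\mathrm e(-\omega\cdot x). \tag{5}$$
On the period centered at the origin, $W\ge w_0:=\exp(-\pi r/4)$.

*Definition 2 (Foldable partition):* Let $\Gamma\ge1$. The partition is *$\Gamma$-foldable* at precision $P$ if the following conditions hold.

- **(F1)** For all $i$ and $h$, $\sum_{g\in\mathcal D_i}|\langle h,g\rangle|^2\le\Gamma\|h\|^2$.
- **(F2)** Let $h$ be given as a combination of $M$ atoms of $\mathcal D$, with coefficient vector $c$. For every $i$, prime $B\le2^P$, $z\in\{0,\dots,B-1\}^r$ and $\theta\in\mathbb R^r$, the values $Y_i(\theta+\ell z/B)$, $0\le\ell<B$, can be computed with error at most $2^{-P}\|c\|_1$ in time $\tilde O(M+LB)$.
- **(F3)** For such an $h$ and any $f$, all the correlations $\langle f-h,g\rangle$ can be computed with error at most $2^{-P}(\|f\|+\|c\|_1)$ in time $\tilde O(Ld+M)$. This computation is a *pass*.

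The sub-dictionaries may be highly correlated with each other. The essential condition is (F2), whose cost depends on $d$ only through $P$.

### B. Batch Updates

*Lemma 1 (Sparse correlation):* Let the partition be $\Gamma$-foldable, and let $h$ be given as a combination of $M$ atoms with coefficient vector $c$. Let $\Lambda\ge\|h\|$ and $\eta>0$ satisfy $\max(\sqrt\Gamma\Lambda,\|c\|_1)\le2^{P/4}\eta$. In time
$$\tilde O\big(LM+L^2(1+\Gamma\Lambda^2/\eta^2)\big),$$
one can list the nonzero entries of a random vector $\hat b$ such that, with probability at least $1-L2^{-P}$,
$$|\hat b(g)-\langle h,g\rangle|\le\eta\qquad\text{for all }g\in\mathcal D .$$

*Proof:* Fix $i$, and let $y$ be the restriction of $y_i$ to $X=\{x:\|x\|_\infty<2^P\}$. The sum of $W^2$ over any residue class is $O(1)$, so (F1) gives $\|y\|_2^2=O(\Gamma\Lambda^2)$. The sum of $|y_i|$ outside $X$ is at most $2^{-P}\|c\|_1$, by the decay of $W$. Put $\eta'=w_0\eta$. It suffices to estimate $y$ to within $\eta'$, keep the centered period, and divide by $W$.

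*One trial.* Put $B_0=\lceil CP^3(1+\Gamma\Lambda^2/\eta^2)\rceil$, so that $2B_0\le2^P$. Draw a prime $B\in[B_0,2B_0]$, then $z\in\mathbb Z_B^r$ and $\theta\in[0,1)^r$, all uniformly. Consider the shifts $\sigma=0$ and $\sigma=2^{-p}\mathbf e_j$, where $1\le p\le P+1$ and $\mathbf e_j$ is a coordinate vector. For $b\in\mathbb Z_B$, define
$$S_\sigma(b)=\sum_{x\in X:\ z\cdot x\equiv b}y(x)\,\mathrm e(-(\theta+\sigma)\cdot x).$$
This is the inverse discrete Fourier transform, in $\ell$, of the Fourier series of $y$ at the points $\theta+\sigma+\ell z/B$. By (F2) and an FFT, all these sums are obtained in time $\tilde O(M+LB)$. The error is at most $2^{1-P}\|c\|_1\le\eta'/20$.

Let $x\ne x'$ be points of $X$. A nonzero coordinate of $x-x'$ has at most $P+1$ prime factors, and $[B_0,2B_0]$ contains $\Omega(B_0/P)$ primes. If $B$ does not divide that coordinate, then $z\cdot x\equiv z\cdot x'$ with probability $1/B$. The total collision probability is therefore $O(P^2/B_0)$. Averaging over $\theta$ removes the cross terms, so
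$$\mathbb E\,\big|S_\sigma(z\cdot x)-y(x)\,\mathrm e(-(\theta+\sigma)\cdot x)\big|^2=O(P^2\Gamma\Lambda^2/B_0).$$
Call the trial *good for $x$* if, for every shift, the computed $S_\sigma(z\cdot x)$ is within $\eta'/10$ of $y(x)\,\mathrm e(-(\theta+\sigma)\cdot x)$. There are $O(P)$ shifts. By Markov's inequality and the choice of $B_0$, a trial is good for $x$ with probability at least $9/10$.

*Location.* Suppose that the trial is good for $x$ and that $|y(x)|>\eta'$. For $b=z\cdot x$ and $\sigma=2^{-p}\mathbf e_j$, the argument of $S_\sigma(b)/S_0(b)$ is within $2\arcsin(1/10)$ of $-2\pi x_j/2^p$. Given $x_j$ modulo $2^{p-1}$, the two possible phases are antipodal, so this determines $x_j$ modulo $2^p$. Taking $p=1,\dots,P+1$ recovers $x$. We apply this decoding to every $b$, which yields at most $B$ candidates.

*Estimation.* Run $O(P)$ independent trials. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-P}$, every $x\in X$ has a strict majority of good trials. Every $x$ with $|y(x)|>\eta'$ is then a candidate. For each candidate, take the medians over the trials of the real and imaginary parts of $\mathrm e(\theta\cdot x)S_0(z\cdot x)$. The result is within $\eta'$ of $y(x)$. All other entries are set to zero.

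The cost for one $i$ is $\tilde O(M+LB_0)$. Repeating the procedure for each $i$ proves the lemma. ■

### C. Signal Approximation

The pursuit is divided into *epochs*, each of which starts with a pass. Within an epoch, the steps already made are grouped into batches according to the binary expansion of their number. When batches merge, their estimates are discarded and the merged batch is estimated afresh. This prevents errors from accumulating.

---

**Algorithm 1** The Batched Pursuit

INPUT: The signal $f$, the number of atoms $k$, the accuracy $\varepsilon$ and the tolerance $\zeta$.

OUTPUT: The selected atoms $g_t$ and their coefficients $c_t$.

PROCEDURE

1. Set $t=0$ and $H=1+\lfloor\log_2k\rfloor$.
2. Start an epoch. Make a pass on $f_t$, and store the result in a table $b$ with a priority queue on $|b(g)|$. Set $\Theta=\max_g|b(g)|$ and $j=0$, and empty the list of batches. If $\Theta\le\zeta\|f\|/2$, stop.
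3. Find an atom $g$ that maximizes $|b(g)|$. If $|b(g)|<\Theta/2$, go to step 2.
4. Output $g_t=g$ and $c_t=b(g)$. Increment $t$ and $j$. If $t=k$, stop.
5. Let $M$ be the largest power of two that divides $j$, and let $I$ consist of the last $M$ steps. For each stored batch $I'\subset I$, add its estimate $\hat b_{I'}$ back to $b$ and delete the batch.
6. Apply Lemma 1 to $h=\sum_{s\in I}c_sg_s$, with $\Lambda=5(\sum_{s\in I}|c_s|^2)^{1/2}$ and $\eta=\varepsilon\Theta/(16H)$, using fresh randomness. Store the result $\hat b_I$, subtract it from $b$, and go to step 3.

---

*Theorem 1 (The accuracy and cost of the pursuit):* Let $0<\varepsilon\le1/4$ and $0<\delta,\zeta\le1/2$. Suppose that the partition is $\Gamma$-foldable at a precision $P\ge C\log(dLk\Gamma/(\varepsilon\delta\zeta))$. For every $f$, the following hold with probability at least $1-\delta$.

1. Every step of Algorithm 1 is $\varepsilon$-greedy and has $\tau_t\ge\zeta\|f\|/8$.
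2. The algorithm stops at $t=k$, or earlier with $\tau_t\le\zeta\|f\|$.
3. It makes $O(\log(1/\zeta))$ passes and runs in time $\tilde O(Ld+\Gamma L^2k/\varepsilon^2)$.

*Proof:* We argue by induction, assuming that all previous steps were $\varepsilon$-greedy and all previous calls to Lemma 1 succeeded. Then $\|f_t\|\le\|f\|$ and $|c_s|\le5\|f\|/4$ for all earlier steps. By the choice of $P$, a pass has error at most $\varepsilon\zeta\|f\|/32$. This proves the second claim. In an epoch that does not stop at once, the error of the pass is at most $\varepsilon\Theta/16$.

At step 3 there are at most $H$ stored batches, and they partition the steps of the current epoch. Hence
$$|b(g)-\langle f_t,g\rangle|\le\varepsilon\Theta/8\qquad\text{for all }g. \tag{6}$$
If an atom is selected, then $\tau_t\ge\Theta/2-\varepsilon\Theta/8\ge\Theta/4$. The error in (6) is therefore at most $\varepsilon\tau_t/2$. The step is thus $\varepsilon$-greedy, and $\tau_t\ge\zeta\|f\|/8$.

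By (2), the next call to Lemma 1 has $\Lambda\ge\|h\|$. Its other hypothesis follows from $\Theta>\zeta\|f\|/2$ and the choice of $P$. There are at most $k$ calls, so the probability of a first failure is at most $kL2^{-P}\le\delta$.

When step 3 starts a new epoch, (6) gives $\tau_t<\Theta/2+\Theta/32$. The new value of $\Theta$ is then less than $3/5$ of the old one. The first value is at most $2\|f\|$, so there are $O(\log(1/\zeta))$ passes.

Consider an epoch that starts at time $a$ and has $m$ steps. Since $\tau_a\le2\Theta$, inequality (3) bounds the sum of its squared coefficients by $160m\Theta^2$. A batch $I$ costs
$$\tilde O\Big(L|I|+L^2+\frac{\Gamma L^2}{\varepsilon^2\Theta^2}\sum_{s\in I}|c_s|^2\Big).$$
The batches of a given size are disjoint, and there are at most $H$ sizes. The batches of the epoch therefore cost $\tilde O(\Gamma L^2m/\varepsilon^2)$. Each listed entry causes at most two updates of the priority queue, which are absorbed in this bound. Summing over the epochs and adding the passes completes the proof. ■

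### D. Fast Summation

The next lemma is the tool for verifying (F2). It shows that exponential sums localized to different boxes can be evaluated together on a rank-one lattice.

*Lemma 2 (Localized exponential sums):* Let $B,z,\theta$ be as in (F2). Partition $[0,1)^r$ into cells with sides $1/R_1,\dots,1/R_r$, where the $R_j\le2^P$ are positive integers. Suppose that a list of $m$ terms, each assigned to a cell $E$, defines the sums
$$F_E(\omega)=\sum_{\mu\text{ assigned to }E}a_\mu\,\mathrm e(-v_\mu\cdot\omega),\qquad v_\mu\in\mathbb R^r .$$
For any fixed $A$, one can evaluate $F_E(\omega)$ at all the points $\omega=\theta+\ell z/B \bmod 1$, with $E$ the cell containing $\omega$, in time $\tilde O(m+B)$ and with error at most $2^{-AP}\sum|a_\mu|$.

*Proof:* The points lie in $\theta+\mathcal L$, where $\mathcal L=\mathbb Z^r+\mathbb Zz/B$. Sort them by cell, and ignore the cells that contain none. Rescale the coordinates so that the cells are unit cubes.

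The LLL algorithm [20] computes, in time $P^{O(1)}$, a basis $u_1,\dots,u_r$ of the rescaled lattice with
$$\prod_j\|u_j\|\le2^{r(r-1)/4}|\det(u_1,\dots,u_r)|.$$
By Cramer's rule and Hadamard's inequality, every vector $u=\sum p_ju_j$ satisfies $|p_j|\,\|u_j\|\le2^{r(r-1)/4}\|u\|$. Choose one evaluation point $\omega_E$ in each remaining cell. All the evaluation points of that cell then belong to the progression
$$\Pi_E=\Big\{\omega_E+\sum_jp_ju_j:\ p_j\in\mathbb Z,\ |p_j|\le N_j\Big\},\qquad N_j=\lfloor C/\|u_j\|\rfloor .$$
The points of $\Pi_E$ are distinct and lie within distance $O(1)$ of $E$. A given point thus belongs to $O(1)$ progressions. All the progressions lie in $O(1)$ periods of the torus, each of which contains at most $B$ points of $\theta+\mathcal L$. Consequently
$$\sum_E|\Pi_E|=O(B). \tag{7}$$

On $\Pi_E$, the sum has the form $\sum_\mu a'_\mu\prod_j\mathrm e(-p_j\phi_{\mu j})$ with $|a'_\mu|=|a_\mu|$. This is a nonuniform Fourier transform [21], which we compute as in [22]. Round $\phi_{\mu j}$ to the nearest multiple of $1/(2N_j+1)$. The remaining phase is at most $\pi/2$ in each coordinate, so its exponential can be replaced by a Taylor polynomial of degree $O(P)$. Each of the $P^{O(1)}$ resulting monomials requires one FFT of size $|\Pi_E|$. Summing the costs with (7) proves the lemma. ■

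## IV. Performance Comparisons with MP

### A. Approximation Performance

By (1), each step removes at least a fraction $1-2\varepsilon$ of the energy that the best atom could remove from the current residual. Let $\beta=\min_{\|h\|=1}\max_g|\langle h,g\rangle|$ be the restricted minimum used in [1]. Then
$$\|f_t\|^2\le\big(1-(1-2\varepsilon)\beta^2\big)^t\|f\|^2. \tag{8}$$
For $\varepsilon=0$ this is the classical bound for MP. Unlike the bound for MTP, it involves no coherence and requires no minimal number of atoms above a threshold. The selected sequence need not coincide with that of exact MP, since near ties may be resolved differently.

### B. Computational Complexity

MP makes $k$ passes, and MTP makes $k/M$ passes when it finds $M$ admissible atoms each time. Algorithm 1 makes $O(\log(1/\zeta))$ passes, whatever the value of $k$. When $L$, $\Gamma$ and $1/\varepsilon$ are polylogarithmic, its total cost is $\tilde O(d+k)$. Up to logarithmic factors, this is the cost of reading the signal and writing the expansion.

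In the next two sections we put $K=C\sqrt P$. An error is called *negligible* if it is at most $2^{-AP}$ per unit coefficient, where $A$ can be made as large as needed by increasing $C$ and the Taylor degrees. Gaussian tails beyond $K$ widths are negligible. They remain so after multiplication by factors polynomial in $d$ and $P$.

## V. Application to Multiscale Gabor Dictionaries

### A. Gabor Dictionary

Let $n\ge2$ be a power of two, and fix an oversampling factor $\rho\ge1$ that is also a power of two. For each scale $s=1,2,4,\dots,n$, define on $\mathbb Z_n$
$$w_s(t)=Z_s\sum_{\kappa\in\mathbb Z}G\Big(\frac{t+\kappa n}{s}\Big),\qquad g_{s,u,\xi}(t)=w_s(t-u)\,\mathrm e(\xi t),$$
where $Z_s>0$ makes $\|w_s\|=1$. The positions and frequencies are
$$u=pa_s \bmod n,\qquad \xi=qb_s \bmod 1,\qquad a_s=\max(1,s/\rho),\qquad b_s=\max(1/n,\,1/(\rho s)),$$
with $p,q\in\mathbb Z$. These are discrete Gabor atoms of the type used in [2].

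In a fixed dimension $D$, the signal has $d=n^D$ samples. The atoms are the tensor products of $D$ such atoms, with independent scales along the axes. The cases $D=1,2,3$ correspond to sounds, images and video volumes. Constants and exponents may depend on $D$ and $\rho$.

### B. Dictionary Partitioning

We partition the dictionary by the vector of scales. There are $L=(1+\log_2n)^D$ sub-dictionaries, each with at most $\rho^{2D}d$ atoms. The index is $x=(p_1,q_1,\dots,p_D,q_D)$, so $r=2D$.

*Lemma 3 (Partition by scale):* This partition is $O(1)$-foldable at every precision $P\ge C\log d$.

*Proof:* Take first $D=1$. For two scales $s$ and $s'$, put $S=(s^2+s'^2)^{1/2}$ and $\sigma=ss'/S$. Unfolding the periodization, applying Poisson summation and completing the square give
$$\langle g_{s',u',\xi'},g_{s,u,\xi}\rangle=Z_sZ_{s'}\sigma\sum_{\substack{u''\in u'+n\mathbb Z\\ \xi''\in\xi'+\mathbb Z}}G\Big(\frac{u-u''}{S}\Big)\,G\big(\sigma(\xi-\xi'')\big)\,\mathrm e\Big((\xi''-\xi)\frac{s'^2u+s^2u''}{S^2}\Big). \tag{9}$$
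Since $Z_s^{-2}\ge\sum_{t\in\mathbb Z}G(t/s)^2\ge s/\sqrt2$, the prefactor is at most 1.

*Condition (F1).* For $s'=s$, formula (9) bounds the sum of the moduli in a row of the Gram matrix by $(1+\sqrt2\rho)^2$. This also bounds its operator norm. Taking tensor products gives (F1) in dimension $D$.

*Condition (F3).* Truncate each window at $K$ widths. Analysis or synthesis at scale $s$ then consists of $n/a_s$ windowed FFTs of length $1/b_s$, at cost $\tilde O(n)$. Applying these transforms along each axis, for each vector of scales, gives (F3).

*Condition (F2).* Fix the scale $s$ of the sub-dictionary. Consider the contribution to (5) of one atom $g_{s',u',\xi'}$, again with $D=1$. The weight is $W=G(u/n)G(\xi)$. Since $S\le\sqrt2n$ and $\sigma\ge1/\sqrt2$, all but $O(K^2)$ pairs $(u'',\xi'')$ in (9) have a negligible total contribution. Fix one of the remaining pairs.

- If $s'\ge s$, then $\sigma b_s\ge1/(\sqrt2\rho)$, so only $O(K)$ values of $q$ matter. For each of them, the weighted term is a multiple of $G((p-p_0)/R)\,\mathrm e(\phi p)$, for some real $p_0$ and $\phi$. Here $R^{-2}=a_s^2(S^{-2}+n^{-2})$.
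- If $s'<s$, then $a_s/S\ge1/(\sqrt2\rho)$, so only $O(K)$ values of $p$ matter. For each of them, the weighted term is a multiple of $G((q-q_0)/R)\,\mathrm e(\phi q)$, for some real $q_0$ and $\phi$. Here $R^{-2}=b_s^2(\sigma^2+1)$.

In both cases the multiplier has modulus at most 1, and $1/\sqrt2\le R\le n$. The width $R$ and the choice between the two cases depend only on $s$ and $s'$.

We sum over the remaining variable by Poisson's formula:
$$\sum_{p\in\mathbb Z}G\Big(\frac{p-p_0}R\Big)\mathrm e\big((\phi-\omega)p\big)=R\sum_{j\in\mathbb Z}G\big(R(\omega-\phi+j)\big)\,\mathrm e\big(-(\omega-\phi+j)p_0\big).$$
For $\omega\in[0,1)$, only $O(K)$ values of $j$ matter.

Now take the product over the $D$ axes. Up to a negligible error, one atom contributes to $Y_i(\omega)$, for $\omega\in[0,1)^{2D}$, a sum of $P^{O(1)}$ explicit terms
$$a\,\mathrm e(-v\cdot\omega)\prod_{j\in J}G\big(R_j(\omega_j-\phi_j)\big),\qquad |a|\le d. \tag{10}$$
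The set $J$ consists of $D$ of the coordinates. Both $J$ and the widths $R_j$ depend only on the two sub-dictionaries involved.

Use cells with side $1/\lceil R_j\rceil$ for $j\in J$, and side 1 in the other coordinates. A term (10) is negligible outside $O(K^D)$ cells. On each of these cells, replace its Gaussian factors by Taylor polynomials of degree $O(P)$ in the local coordinates
$$\lceil R_j\rceil\,(\omega_j-\text{center}_j)\in[-1/2,1/2].$$
Since $|G|\le\exp(4\pi)$ on the strip $|\operatorname{Im}t|\le2$, Cauchy's estimate shows that the coefficients are bounded and the error is negligible.

Suppose that $M'$ atoms of $h$ belong to a given sub-dictionary. For each monomial in the local coordinates, they give an instance of Lemma 2 with $M'P^{O(1)}$ terms. There are $P^{O(1)}$ monomials, so these atoms cost $\tilde O(M'+B)$. Adding the results over the $L$ sub-dictionaries proves (F2). ■

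The last addition takes place before any thresholding. This is why Lemma 1 depends on $\|h\|$, rather than on the possibly much larger norms of the parts of $h$ at individual scales.

### C. Gabor Decomposition

*Theorem 2 (Pursuit in the Gabor dictionary):* Fix $D$ and $\rho$. Let $f\in\mathbb C^d$, $k\ge1$, $0<\varepsilon\le1/4$ and $0<\delta,\zeta\le1/2$. With probability at least $1-\delta$, Algorithm 1, run with tolerance $2^{-D}d^{-1/2}\zeta$, makes only $\varepsilon$-greedy steps. It stops after $k$ atoms, or earlier with $\|f_t\|\le\zeta\|f\|$. Its running time is
$$\Big(d+\frac k{\varepsilon^2}\Big)\log^{O(1)}\frac{dk}{\varepsilon\delta\zeta}.$$

*Proof:* We have $2\sum_{t\ge1}G(t)<0.09$. Hence the discrete Fourier transform of $w_1$ has modulus at least $0.91/1.09>1/2$ everywhere. The $d$ translates of $w_1\otimes\dots\otimes w_1$ belong to the dictionary. By Parseval's identity, their squared correlations with any $h$ sum to at least $4^{-D}\|h\|^2$. Thus $\beta\ge2^{-D}d^{-1/2}$, and the stopping condition of Theorem 1 implies $\|f_t\|\le\zeta\|f\|$. The rest follows from Theorem 1 and Lemma 3, since $L$ is polylogarithmic. ■

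*Corollary 1:* In the same setting, an $\varepsilon$-greedy expansion with relative error at most $\zeta$ can be computed, with probability at least $1-\delta$, in time $d\,\varepsilon^{-2}\log^{O(1)}(d/(\varepsilon\delta\zeta))$.

*Proof:* By (8), it suffices to take $k=\lceil4^{D+1}d\ln(1/\zeta)\rceil$. ■

With one pass per atom, the corresponding bound is quadratic in $d$.

## VI. Application to Image Representation

### A. Image Dictionary

Consider periodic images on $\mathbb Z_n^2$, where $n\ge2$ is a power of two and $d=n^2$. The atoms of [1] are generated by the two functions
$$\psi_1(x)=\exp(-|x|^2),\qquad \psi_2(x)=(4x_1^2-2)\exp(-|x|^2).$$
A *shape* consists of one of these functions $\psi$ and a real $2\times2$ matrix $T$ with singular values in $[1,n]$. The matrix describes rotation and anisotropic scaling. The corresponding window is
$$w(t)=Z\sum_{\kappa\in\mathbb Z^2}\psi\big(T^{-1}(t+n\kappa)\big),\qquad\|w\|=1.$$
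The dictionary consists of all $d$ translates of $L$ such windows. With dyadic scales and a fixed number of orientations, $L=O(\log^2n)$.

For $\xi\in n^{-1}\mathbb Z^2$, write $\hat w(\xi)=\sum_{t\in\mathbb Z_n^2} w(t)\,\mathrm e(-\xi\cdot t)$. We need only the following property of the windows.

*Property 3 (The spectrum of a shape):* With an absolute constant $C$,
$$|\hat w(\xi)|\le C|\det T|^{1/2}\max_{\lambda\in\mathbb Z^2}\exp\big(-|T^{\mathsf T}(\xi+\lambda)|^2\big). \tag{11}$$

*Proof:* Poisson's formula gives $\hat w(\xi)=Z|\det T|\sum_\lambda\hat\psi(T^{\mathsf T}(\xi+\lambda))$. Here $\hat\psi_1(\xi)=\pi\exp(-\pi^2|\xi|^2)$ and $\hat\psi_2=-4\pi^2\xi_1^2\hat\psi_1$. Each of these functions has constant sign, so Parseval's identity gives
$$1\ge d^{-1}Z^2|\det T|^2\sum_{\xi\in n^{-1}\mathbb Z^2}\hat\psi(T^{\mathsf T}\xi)^2 .$$
The lattice $n^{-1}T^{\mathsf T}\mathbb Z^2$ has cells of area $|\det T|/d$ and diameter at most 2. The last sum is therefore $\Omega(d/|\det T|)$, and $Z^2|\det T|=O(1)$. Finally, $|\hat\psi(\xi)|\le C\exp(-2|\xi|^2)$. Also $\sum_\lambda\exp(-|T^{\mathsf T}(\xi+\lambda)|^2)=O(1)$, because the singular values of $T$ are at least 1. These bounds give (11). ■

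### B. Dictionary Partitioning

We partition by shape. The translates of a wide atom are too redundant for (F1), so the search uses a subset of them.

For each shape, compute a Lagrange-reduced basis $v_1,v_2$ of $\mathbb Z^2$ for the norm $|T^{-1}\cdot|$, and put $\nu_j=|T^{-1}v_j|$. Such a basis attains the successive minima. Hence $1/n\le\nu_j\le1$ and $\nu_1\nu_2\le C/|\det T|$.

When working with this shape, we use $v_1,v_2$ as coordinates on $\mathbb Z_n^2$. The dual coordinates $\xi_j=\xi\cdot v_j$ are reduced to $[-1/2,1/2)$. Since $|\xi\cdot v_j|\le|T^{\mathsf T}\xi|\,\nu_j$, inequality (11) becomes
$$|\hat w(\xi)|\le C(\nu_1\nu_2)^{-1/2}\exp\Big(-\frac{\xi_1^2}{2\nu_1^2}-\frac{\xi_2^2}{2\nu_2^2}\Big). \tag{12}$$

Let $m_j$ be the largest power of two not exceeding $\max(1,\varepsilon/(8\pi K\nu_j))$. Then $m_j$ divides $n$, and
$$\varepsilon/(16\pi K)\le m_j\nu_j\le1 .$$
We keep the translations $(m_1x_1,m_2x_2)$, where $x_j\in\mathbb Z_{n_j}$ and $n_j=n/m_j$. Let $\mathcal D'$ be the resulting dictionary.

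*Lemma 4 (Partition by shape):* For $P\ge C\log(dL/\varepsilon)$, the partition of $\mathcal D'$ by shape is $O(P/\varepsilon^2)$-foldable. Moreover, for every $h$,
$$\max_{g\in\mathcal D'}|\langle h,g\rangle|\ge(1-\varepsilon/4)\max_{g\in\mathcal D}|\langle h,g\rangle|-2^{-P}\|h\|. \tag{13}$$

*Proof:* Fix a shape. Its correlations are
$$\langle h,w(\cdot-t)\rangle=d^{-1}\sum_\xi\hat h(\xi)\overline{\hat w(\xi)}\,\mathrm e(\xi\cdot t). \tag{14}$$
By (12), discarding the terms with $|\xi_j|>K\nu_j$ for some $j$ changes (14) by a negligible multiple of $\|h\|$. What remains is a trigonometric polynomial in $t$. By Bernstein's inequality, its derivative in $t_j$ is at most $2\pi K\nu_j$ times its supremum in that variable. If $m_j>1$, restricting $t_j$ to multiples of $m_j$ therefore loses at most a fraction $\pi K\nu_jm_j\le\varepsilon/8$ of the maximum. Doing this for both coordinates proves (13).

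*Condition (F1).* Subsampling (14) identifies frequencies that differ by an element of $m_1^{-1}\mathbb Z\times m_2^{-1}\mathbb Z$. Parseval's identity and Cauchy–Schwarz bound the sum of the squared correlations by
$$\frac{\|h\|^2}{m_1m_2}\ \max_{\text{classes}}\ \sum_{\xi\in\text{class}}|\hat w(\xi)|^2 .$$
Since $1/m_j\ge\nu_j$, inequality (12) shows that each class contributes $O(1/(\nu_1\nu_2))$. This gives (F1) with $\Gamma=O(K^2/\varepsilon^2)$.

*Condition (F3).* A pass consists of $O(L)$ FFTs of size $d$. The transforms of the windows are tabulated once, at the same cost.

*Condition (F2).* Substituting (14) in (5) and applying Poisson's formula gives
$$Y_i(\omega)=\frac{n_1n_2}{d}\sum_\xi\sum_{\kappa\in\mathbb Z^2}\hat h(\xi)\overline{\hat w(\xi)}\prod_{j=1}^2G\big(n_j(\omega_j+\kappa_j-m_j\xi_j)\big). \tag{15}$$
Let $\omega\in[0,1)^2$. Up to a negligible error, we may keep only the terms with $|m_j\xi_j|\le K$ and
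$$\xi_j=(\omega_j+\kappa_j)/m_j+\iota_j,\qquad|\iota_j|\le K/n .$$
These terms have $|\kappa_j|=O(K)$, and there are $O(K^4)$ of them for each $\omega$. It remains to evaluate $\hat h$ at their frequencies.

Suppose that $M'$ atoms of $h$ have the window $w'$ and the positions $t_\mu\in[0,n)^2$, written in the present coordinates. They contribute
$$\hat w'(\xi)\sum_\mu c_\mu\,\mathrm e\Big(-\sum_jt_{\mu j}\frac{\omega_j+\kappa_j}{m_j}\Big)\,\mathrm e(-t_\mu\cdot\iota).$$
Since $|t_{\mu j}\iota_j|\le K$, the last factor can be replaced by a Taylor polynomial of degree $O(P)$ in $\iota$. For each $\kappa$ and each monomial, the coefficient is an exponential sum in $\omega$ with $M'$ terms. Lemma 2, with a single cell, evaluates it at all $B$ points. The Taylor expansion amplifies the errors of Lemma 2 by at most $\exp(O(K))$, so they remain negligible. The cost is $\tilde O(M'+B)$ for each shape $w'$, and summing over the shapes proves (F2). ■

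### C. Image Decomposition

*Theorem 3 (Pursuit in the image dictionary):* Let $\mathcal D$ consist of all translates of $L$ shapes on $\mathbb Z_n^2$. Let $f\in\mathbb C^d$, $k\ge1$, $0<\varepsilon\le1/4$ and $0<\delta,\zeta\le1/2$. With probability at least $1-\delta$, one can compute a pursuit whose steps are all $\varepsilon$-greedy with respect to the full dictionary $\mathcal D$. It stops after $k$ atoms, or earlier with $\tau_t\le\zeta\|f\|$. Its running time is
$$\Big(Ld+\frac{L^2k}{\varepsilon^4}\Big)\log^{O(1)}\frac{dLk}{\varepsilon\delta\zeta}.$$

*Proof:* Take $P=\lceil C\log(dLk/(\varepsilon\delta\zeta))\rceil$, and run Algorithm 1 on $\mathcal D'$ with accuracy $\varepsilon/2$ and tolerance $\zeta/2$. Theorem 1 and Lemma 4 give the running time.

Let $\tau'_t\le\tau_t$ be the largest correlation in $\mathcal D'$. At each step $\tau'_t\ge\zeta\|f\|/16$, so $2^{-P}\|f_t\|\le\varepsilon\tau_t/4$. Inequality (13) then gives $\tau'_t\ge(1-\varepsilon/2)\tau_t$. A step that is $(\varepsilon/2)$-greedy in $\mathcal D'$ is therefore $\varepsilon$-greedy in $\mathcal D$. At an early stop, $\tau'_t\le\zeta\|f\|/2$, and (13) gives $\tau_t\le\zeta\|f\|$. ■

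## VII. Conclusions

A nearly greedy pursuit can be computed, up to logarithmic factors, for the price of a fast transform. We have proved this for separable multiscale Gabor dictionaries in any fixed dimension, and for the anisotropic image dictionary with polylogarithmically many shapes. The guarantee holds for every signal, with high probability, and needs no incoherent partition. The greedy rule itself bounds the energy of each batch, and the structure of the atoms makes its significant correlations inexpensive to find.

The results are asymptotic. The powers of the logarithms are large, rounding errors have not been analyzed, and no practical speed-up is claimed. They do not cover exact MP, Orthogonal Matching Pursuit, or the motion-warped video atoms of [1]. It also remains open whether the cost per atom can stay polylogarithmic when the number of orientations grows with the side of the image.
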